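# A Tale of Many Random Walks: The Cover-Time Speed-Up Lies Between log k and k

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph can be explored by launching $k$ independent random walks from one vertex and waiting until every vertex has been visited. The ratio between the worst-case cover time of one walk and that of $k$ walks is called the *speed-up*. In 2008, Alon, Avin, Koucký, Kozma, Lotker, and Tuttle conjectured that, on every $n$-vertex graph, the speed-up is $O(k)$ and, for $k\le n$, also $\Omega(\log k)$. We prove both conjectures for all finite reversible Markov chains. The proofs replace walks of a fixed length with the geometrically stopped episodes used for discounted sampling in reinforcement learning. For the first conjecture, we confine the resets to a region around the start and compare the resulting episodes with a Gaussian free field. For the second, we bound the discounted stationary distribution from below in terms of the hitting time. Both bounds are tight up to universal constants.

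## 1 INTRODUCTION

Running random walks in parallel is a classical way to explore a graph with little memory and no coordination (Broder et al., 1994). Alon et al. (2011) measured its benefit by the speed-up
$$S^{(k)}=\frac{t_{\rm cov}}{t^{(k)}_{\rm cov}},$$
where $t^{(k)}_{\rm cov}$ is the expected time that $k$ walks need to visit all $n$ vertices from the worst common start, and $t_{\rm cov}=t^{(1)}_{\rm cov}$. For $2\le k\le n$, they showed that the speed-up has order $k$ on the clique and order $\log k$ on the cycle. They conjectured that these are the extremes: every graph should satisfy $S^{(k)}=O(k)$ and, for $k\le n$, $S^{(k)}=\Omega(\log k)$.

Several partial results followed. The speed-up of hitting times is at most linear (Efremenko and Reingold, 2009), and that of cover times is $O(k\log n)$ (Elsässer and Sauerwald, 2011). Rivera et al. (2023) determined $t^{(k)}_{\rm cov}$ on many graph families, using a notion of partial mixing and, for stationary starts, a graph with geometric resets. Hermon and Sousi (2021) proved that $k$ walks with independent stationary starts cover in time $O(t_{\rm cov}/k)$. They also showed that the worst starting tuple gives order $t_{\rm cov}/k$ when $k\le t_{\rm cov}/t_{\rm mix}$, with $t_{\rm mix}$ the mixing time of the lazy chain. To our knowledge, both conjectures have remained open. The difficult case is that of walks too short to mix.

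Our approach comes from discounted mean estimation. Metelli et al. (2023) compare parallel trajectories of a fixed horizon with trajectories that are reset with probability $1-\gamma$ at each step. They advocate the second scheme with all visited states retained, and they describe such schemes by *reset policies*, which may depend on the state. We apply this change of sampling scheme to covering. Geometric episodes are governed by one linear equation, whether or not they have time to mix, and the reset policy becomes a parameter that the proof can choose. We use the sampling idea of that paper, but none of its estimation bounds.

**Original Contributions** For every finite irreducible reversible chain, we prove:

- The bound $S^{(k)}=O(k)$ for all $k$. It holds even if the common start is drawn from the stationary distribution (Section 4).
- The bound $S^{(k)}=\Omega(\log k)$ for $k\le e^{\sqrt n}$. It follows from a finer estimate that allows each walk its own arbitrary start (Section 5).

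## 2 PRELIMINARIES

This section fixes the notation and states the published results that the proofs use.

**Notation** Logarithms are natural. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are universal. For a real function $f$ on a finite set, $\operatorname{osc}f=\max f-\min f$. The symbol $\preceq$ denotes the positive semidefinite order.

**Markov Chains** Let $P$ be an irreducible discrete-time kernel on a set $\mathcal X$ of $n\ge2$ states, reversible with respect to the distribution $\pi$. Simple random walk on a connected graph is a special case. Write $\pi f=\sum_x\pi(x)f(x)$, $\langle f,g\rangle=\pi(fg)$, $L=I-P$, and $c(x,y)=\pi(x)P(x,y)$. The Dirichlet form is
$$\mathcal E(f,g)=\langle f,Lg\rangle=\sum_{\{x,y\}}c(x,y)\,(f(x)-f(y))(g(x)-g(y)),$$
and $\mathcal E(f)=\mathcal E(f,f)$.

Let $t_{\rm hit}$ be the largest expected hitting time of one state from another. Then $1\le t_{\rm hit}\le t_{\rm cov}$ and $t_{\rm cov}\ge n-1$. The commute-time identity and the Dirichlet principle (see Levin and Peres, 2017) give
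$$(\operatorname{osc}f)^2\le 2t_{\rm hit}\,\mathcal E(f).\tag{1}$$

**Discounted Sampling** For a real $T>0$, set $\gamma=T/(1+T)$ and
$$R=(1-\gamma)\sum_{t\ge0}\gamma^tP^t=(I+TL)^{-1}.$$
The row $R(v,\cdot)$ is the $\gamma$-discounted stationary distribution with initial state $v$. Its density $h_v(x)=R(v,x)/\pi(x)$ is positive and symmetric in $(v,x)$. With $e_v=\mathbf 1_{\{v\}}/\pi(v)$, we have
$$(I+TL)h_v=e_v,\qquad \sum_v\pi(v)h_v(x)=1.\tag{2}$$
Put $D_f(x)=\sum_yR(x,y)(f(x)-f(y))^2$. Since $I-R\preceq TL$,
$$\pi D_f=2\langle f,(I-R)f\rangle\le2T\,\mathcal E(f).\tag{3}$$

**Free Fields** Consider a connected network on $\mathcal X\cup\{*\}$ with symmetric conductances $\tilde c$, and let $\tilde c(x)=\sum_y\tilde c(x,y)$. Its *free field* $\phi$ is the centered Gaussian vector with $\phi(*)=0$ and density proportional to $\exp\big(-\frac12\sum_{\{x,y\}}\tilde c(x,y)(\phi(x)-\phi(y))^2\big)$.

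Its *excursion process at level $u$* is the Poisson process of paths $(x_0,\dots,x_t)$ in $\mathcal X$ with intensity
$$u\;\tilde c(*,x_0)\left(\prod_{i<t}\frac{\tilde c(x_i,x_{i+1})}{\tilde c(x_i)}\right)\frac{\tilde c(x_t,*)}{\tilde c(x_t)}.\tag{4}$$
Give each visit an independent exponential duration of mean one. Let $\Lambda_u(x)$ be the total duration at $x$ divided by $\tilde c(x)$. These are the excursions and local times of the continuous-time walk, stopped when its local time at $*$ reaches $u$. Loops affect the law of neither $\phi$ nor $\Lambda_u$.

**Fact 2.1** (Eisenbaum et al., 2000). *If $\phi$ is independent of $\Lambda_u$, the vectors $\Lambda_u+\frac12\phi^2$ and $\frac12(\phi+\sqrt{2u})^2$ have the same law.*

**Fact 2.2** (Zhai, 2018; see also Lupu, 2016). *The vector $\sqrt{2\Lambda_u}$ is stochastically dominated by $\max\{\phi+\sqrt{2u},0\}$. In particular, the excursion process misses some state with probability at least $\Pr(\min\phi\le-\sqrt{2u})$.*

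Let $\mathcal H=\{f:\pi f=0\}$, with inner product $\mathcal E$. Let $\eta$ be a standard Gaussian vector in $\mathcal H$, and set
$$M=\mathbb E\operatorname{osc}\eta.$$
Thus $M$ is twice the expected maximum of the free field with conductances $c$, pinned at any one state.

**Fact 2.3** (Ding et al., 2012). *$t_{\rm cov}=\Theta(M^2)$.*

## 3 COVERING WITH PARALLEL WALKS

We now define the quantity under study and the trajectories that replace fixed-length walks in the analysis.

**Definition 3.1** (Parallel Cover Time). For $k$ independent copies $X^1,\dots,X^k$ of the chain, let
$$\tau^{(k)}=\min\big\{t\ge0:\ \{X^i_j:i\le k,\ j\le t\}=\mathcal X\big\}.$$
We write $\Pr_v$ and $\mathbb E_v$ when all copies start at $v$, and set $t^{(k)}_{\rm cov}=\max_v\mathbb E_v\tau^{(k)}$.

**Definition 3.2** (Episodes). Let $w:\mathcal X\to[0,1]$ be not identically zero. A *$w$-episode* at state $x$ takes a step according to $P$ with probability
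$$\gamma_x=\frac1{1+w(x)/T},$$
and otherwise ends. An *ordinary episode* has $w\equiv1$.

The number of steps $\zeta$ of an ordinary episode is independent of the underlying walk, with $\Pr(\zeta\ge t)=\gamma^t$ and mean $T$. Since $\gamma_x\ge\gamma$, the same uniform variables can drive both stopping rules. Under this coupling, **every $w$-episode contains an ordinary episode as an initial segment**.

## 4 LOWER BOUND FOR THE PARALLEL COVER TIME

This section settles the first conjecture. We state the result and outline the argument. The complete proof is in Appendix A.1.

**Theorem 4.1** (Speed-Up – At Most Linear). *There is a universal $c_0>0$ such that, for every finite irreducible reversible chain and every $k\ge1$,*
$$\sum_v\pi(v)\,\Pr{}_v\!\left(\tau^{(k)}>\frac{c_0\,t_{\rm cov}}k\right)\ge\frac1{500}.$$
*In particular, $S^{(k)}=O(k)$.*

*Proof Sketch.* Take $T$ to be a small multiple of $t_{\rm cov}/k$. It suffices to show that a Poisson number of ordinary episodes from $v$, with mean $50k$, miss a state with constant probability.

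Fact 2.2 converts such a claim into one about a free field. However, resetting at every state adds the term $\pi(f^2)/T$ to the energy. This suppresses the slowly varying part of the field, which may account for most of $M$.

We therefore reset only near $v$. An obstacle problem provides a policy $w_v$ with two properties. First, the expected occupation density of an episode grows by at most $O(T)$. Second, on average over $v\sim\pi$, the energy of a function modulo constants grows by a factor of at most nine. A Gaussian comparison then shows that the new field still fluctuates at scale $M$. Since $\sqrt{kT}$ is much smaller than $M$, some state is missed with constant probability. ∎

The theorem involves no mixing parameter and places no restriction on $k$.

## 5 UPPER BOUND FOR THE PARALLEL COVER TIME

This section settles the second conjecture. We follow the plan of Rivera et al. (2023): a small fraction of the walks first reach stationarity (Section 5.1), and those walks then cover the chain (Section 5.2). Table 1 summarizes the resulting picture, and the proofs are in Appendix A.2.

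| Source | Speed-up | Range |
|---|---|---|
| Elsässer and Sauerwald (2011) | $O(k\log n)$ | all graphs |
| Hermon and Sousi (2021), worst starting tuple | $\Theta(k)$ | $k\le t_{\rm cov}/t_{\rm mix}$ |
| Theorem 4.1 | $O(k)$ | all $k$ |
| Corollary 5.4 | $\Omega(\log k)$ | $k\le e^{\sqrt n}$ |

*Table 1: General bounds on the speed-up.*

### 5.1 Partial Mixing

The discounted distribution quantifies how many walks can be made stationary in much less than the hitting time.

**Proposition 5.1** (Discounted Distribution – Minorization). *For all $T>0$ and all states $v,x$,*
$$h_v(x)\ge\exp\big(-\sqrt{2t_{\rm hit}/T}\big).$$
*Moreover, for every $a\in[1,\sqrt{2t_{\rm hit}}]$ there is a random time $\sigma\le36\,t_{\rm hit}/a$, independent of the walk, such that*
$$\Pr{}_v(X_\sigma=x)\ge\tfrac18e^{-2a}\pi(x)\qquad\text{for all }v,x.$$

Dividing the time by $a$ thus loses only a factor $e^{O(a)}$ in the number of useful walks. This is the source of the logarithmic speed-up.

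### 5.2 Covering

The next statement is a form of the stationary bound of Hermon and Sousi (2021). We include a short proof based on episodes.

**Proposition 5.2** (Stationary Starts). *If $N\ge10^6$, then $N$ independent walks with stationary starts cover $\mathcal X$ within $O(1+t_{\rm cov}/N)$ steps with probability at least $3/4$.*

Combining the two propositions gives the upper bound.

**Theorem 5.3** (Arbitrary Starts). *For every finite irreducible reversible chain, every $k\ge1$, and every choice of the $k$ initial states,*
$$\mathbb E\,\tau^{(k)}=O\left(\frac{t_{\rm cov}}k+\frac{t_{\rm hit}}{\log(2+k\,t_{\rm hit}/t_{\rm cov})}+\sqrt{t_{\rm hit}}\right).$$

**Corollary 5.4** (Speed-Up – At Least Logarithmic). *For $2\le k\le e^{\sqrt n}$, and in particular for $2\le k\le n$, we have $S^{(k)}=\Omega(\log k)$.*

**Remark 5.5** (About the Starting States). Some authors define $t^{(k)}_{\rm cov}$ by maximizing over all starting tuples. Theorem 4.1 uses a common start and Theorem 5.3 allows any tuple, so both bounds on the speed-up hold under either definition.

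## 6 ILLUSTRATIVE EXAMPLES

The clique and the cycle show that the orders $k$ and $\log k$ cannot be improved (Alon et al., 2011). Other examples explain the hypotheses.

Theorem 4.1 cannot hold for every start. The barbell has $t_{\rm cov}=\Theta(n^2)$, but $O(\log n)$ walks from its center cover it in time $O(n)$ (Alon et al., 2011). Nor can the common stationary start be replaced by independent ones. On the cycle, independent stationary starts give cover time $\Theta((n/k)^2\log^2k)$ for $2\le k\le n$ (see Rivera et al., 2023).

Corollary 5.4 needs reversibility, since a deterministic rotation has speed-up one. It also needs some limit on $k$, since $\tau^{(k)}\ge1$ from a common start.

## 7 CONCLUSIONS

We have proved both speed-up conjectures of Alon et al. (2011) by passing from fixed horizons to discounted episodes. We made no attempt to optimize the constants. Two questions remain: whether $S^{(k)}\le(1+o(1))k$ whenever $t_{\rm hit}=o(t_{\rm cov})$, and whether $S^{(k)}=O(k)$ holds without reversibility.

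## References

- N. Alon, C. Avin, M. Koucký, G. Kozma, Z. Lotker, and M. R. Tuttle (2011). Many random walks are faster than one. *Combinatorics, Probability and Computing* 20. Conference version in SPAA 2008.
- J. Aru, T. Lupu, and A. Sepúlveda (2020). The first passage sets of the 2D Gaussian free field: convergence and isomorphisms. *Communications in Mathematical Physics* 375.
- A. Broder, A. Karlin, P. Raghavan, and E. Upfal (1994). Trading space for time in undirected s-t connectivity. *SIAM Journal on Computing* 23.
- J. Ding, J. R. Lee, and Y. Peres (2012). Cover times, blanket times, and majorizing measures. *Annals of Mathematics* 175.
- K. Efremenko and O. Reingold (2009). How well do random walks parallelize? *APPROX-RANDOM*.
- N. Eisenbaum, H. Kaspi, M. B. Marcus, J. Rosen, and Z. Shi (2000). A Ray–Knight theorem for symmetric Markov processes. *Annals of Probability* 28.
- R. Elsässer and T. Sauerwald (2011). Tight bounds for the cover time of multiple random walks. *Theoretical Computer Science* 412.
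- K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng, and M. W. Mahoney (2019). Variational perspective on local graph clustering. *Mathematical Programming* 174.
- J. Hermon and P. Sousi (2021). Covering a graph with independent walks. arXiv preprint.
- D. A. Levin and Y. Peres (2017). *Markov Chains and Mixing Times*, 2nd edition. AMS.
- T. Lupu (2016). From loop clusters and random interlacements to the free field. *Annals of Probability* 44.
- A. M. Metelli, M. Mutti, and M. Restelli (2023). A tale of sampling and estimation in discounted reinforcement learning. *AISTATS*.
- J. Moser (1961). On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics* 14.
- N. Rivera, T. Sauerwald, and J. Sylvester (2023). Multiple random walks on graphs: mixing few to cover many. *Combinatorics, Probability and Computing* 32.
- A. Zhai (2018). Exponential concentration of cover times. *Electronic Journal of Probability* 23.

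## A PROOFS

### A.1 Proofs of Section 4

**Proof of Theorem 4.1.** Set
$$b=10^{-4}M,\qquad T=\frac{b^2}{100k}.$$
The argument has five steps.

**First step: Construction of the reset policy.** Fix $v$. Let $s=s_v$ minimize the strictly convex, coercive function
$$\tfrac12\langle s,(I+TL)s\rangle-\langle e_v-1,s\rangle$$
over $s\ge0$. This is a form of the $\ell_1$-regularized PageRank problem (Fountoulakis et al., 2019). Define
$$w=w_v=e_v-(I+TL)s.$$

The gradient at the minimizer is $1-w$. Hence $w\le1$ everywhere, and $w=1$ wherever $s>0$. Where $s(x)=0$, we have $w(x)=e_v(x)+T(Ps)(x)\ge0$. Thus $0\le w\le1$ and $ws=s$.

Applying $R$ to the definition of $w$ gives $s+Rw=h_v$. Both summands are nonnegative, so
$$s\le h_v,\qquad Rw\le h_v.\tag{5}$$
Using $L1=0$ and $ws=s$, we also obtain
$$TL(1+s)+w(1+s)=e_v.\tag{6}$$
Integrating (6) against $\pi$ gives $\pi(w(1+s))=1$, so $w$ is not identically zero. Consequently, the quadratic form
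$$Q_v(f)=\mathcal E(f)+\frac1T\langle w_v,f^2\rangle$$
is positive definite. Let $\phi_v$ be the centered Gaussian vector with density proportional to $e^{-Q_v/2}$, and put
$$m_v=b(2+s_v).$$

**Second step: From episodes to the field.** Let $p_v$ be the probability that a $\mathrm{Poisson}(50k)$ number of independent ordinary episodes from $v$ miss some state. We claim that
$$p_v\ge\Pr\big(\phi_v(x)\le-m_v(x)\text{ for some }x\big).\tag{7}$$
The proof uses the classical Doob transform. For related isomorphisms with nonconstant boundary values, see Aru et al. (2020).

Write $m=m_v$. By (6),
$$\rho(x):=\pi(x)\Big(Lm+\frac{wm}T\Big)(x)=\frac bT\big(\mathbf 1_{\{v\}}(x)+\pi(x)w(x)\big)\ge0.$$
Define a network on $\mathcal X\cup\{*\}$ by
$$\tilde c(x,y)=c(x,y)m(x)m(y),\qquad\tilde c(x,*)=m(x)\rho(x).$$
It is connected because $m>0$ and $\rho(v)>0$. The total conductance at $x\in\mathcal X$ is
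$$\tilde c(x)=m(x)\pi(x)\Big(Pm+Lm+\frac{wm}T\Big)(x)=\frac{m(x)^2\pi(x)}{\gamma_x}.$$

We first identify its free field. For any function $g$,
$$\big(m(x)g(x)-m(y)g(y)\big)^2=m(x)m(y)\big(g(x)-g(y)\big)^2+\big(m(x)-m(y)\big)\big(m(x)g(x)^2-m(y)g(y)^2\big).$$
Sum this against $c(x,y)$. The last term contributes $\langle Lm,mg^2\rangle$. Adding $\langle w,m^2g^2\rangle/T$ to both sides gives
$$Q_v(mg)=\sum_{\{x,y\}\subseteq\mathcal X}\tilde c(x,y)(g(x)-g(y))^2+\sum_x\tilde c(x,*)g(x)^2.$$
The free field of the network therefore has the law of $\phi_v/m$.

Next, consider the excursion process at level $u=1/2$. The factors of $m$ in (4) telescope, and the intensity of $(x_0,\dots,x_t)$ is
$$\frac12\,\rho(x_0)\left(\prod_{i<t}\gamma_{x_i}P(x_i,x_{i+1})\right)\frac{\gamma_{x_t}\rho(x_t)}{\pi(x_t)}.$$
We have $\rho(v)\ge b/T$ and
$$\frac{\gamma_x\rho(x)}{\pi(x)}\ge\frac{b\,\gamma_xw(x)}T=b(1-\gamma_x).$$
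So the intensity is at least $b^2/(2T)=50k$ times the law of a $w$-episode from $v$.

By thinning, the excursion process contains a $\mathrm{Poisson}(50k)$ number of independent $w$-episodes from $v$. Each contains an ordinary episode. A state missed by the excursions is missed by all these episodes, and Fact 2.2 with $\sqrt{2u}=1$ gives (7).

**Third step: Averaging the energy.** Fix $f$ and put $g=f-f(v)$. Averaging the inequality $g(x)^2\le2g(y)^2+2(f(x)-f(y))^2$ over $y\sim R(x,\cdot)$ gives
$$g^2\le2R(g^2)+2D_f.$$
Since $R$ is self-adjoint, (5) and $0\le w_v\le1$ imply
$$\langle w_v,g^2\rangle\le2\langle Rw_v,g^2\rangle+2\pi D_f\le2\langle h_v,g^2\rangle+2\pi D_f=2D_f(v)+2\pi D_f.$$
The average of the right side over $v\sim\pi$ is $4\pi D_f$, which is at most $8T\mathcal E(f)$ by (3). Hence
$$\sum_v\pi(v)\,Q_v\big(f-f(v)\big)\le9\,\mathcal E(f).\tag{8}$$

**Fourth step: Gaussian comparison.** Define a self-adjoint operator $A_v$ on $(\mathcal H,\mathcal E)$ by
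$$\mathcal E(f,A_vf)=\min_{z\in\mathbb R}Q_v(f+z).$$
Then $A_v\succeq I$, and (8) gives $\sum_v\pi(v)A_v\preceq9I$.

Put $B_v=A_v^{-1/2}$, so that $0\preceq B_v\preceq I$. The tangent to the convex function $z^{-1/2}$ at $z=9$ gives $z^{-1/2}\ge\frac12-\frac z{54}$ for $z>0$. Applying this to the eigenvalues of each $A_v$ and averaging, we obtain
$$\bar B:=\sum_v\pi(v)B_v\succeq\tfrac13I.\tag{9}$$

Integrating the density of $\phi_v$ along the constant functions shows that $\phi_v-\pi\phi_v$ has density proportional to $\exp(-\frac12\mathcal E(f,A_vf))$ on $\mathcal H$. It therefore has the law of $B_v\eta$. Draw $Z\sim\pi$ independently of $\eta$. We can then construct $\phi_Z$, with the correct law given $Z$, so that $\phi_Z-\pi\phi_Z=B_Z\eta$.

Let $x^+$ and $x^-$ be the almost surely unique maximizer and minimizer of $\eta$, and set
$$W=\phi_Z(x^+)-\phi_Z(x^-).$$
Averaging over $Z$ first, and applying Lemma A.2 to $\bar B-\frac13I$, gives
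$$\mathbb EW=\mathbb E\big[(\bar B\eta)(x^+)-(\bar B\eta)(x^-)\big]\ge M/3.$$
Since $|W|\le\operatorname{osc}(B_Z\eta)$, Lemma A.1 gives $\mathbb EW^2\le3M^2$. By Cauchy–Schwarz,
$$\frac M3\le\frac M6+\sqrt{3M^2\,\Pr(W\ge M/6)},$$
so $\Pr(W\ge M/6)\ge1/108$.

The points $x^\pm$ are independent of $Z$. Thus (2) and (5) give $\mathbb E[m_Z(x^+)+m_Z(x^-)]\le6b$. By Markov's inequality,
$$\Pr\big(m_Z(x^+)+m_Z(x^-)\ge M/6\big)\le36\cdot10^{-4}.$$
It follows that $W>m_Z(x^+)+m_Z(x^-)$ with probability at least $\frac1{108}-36\cdot10^{-4}>\frac1{200}$.

On this event, either $\phi_Z(x^+)>m_Z(x^+)$ or $\phi_Z(x^-)<-m_Z(x^-)$. Given $Z$, the fields $\phi_Z$ and $-\phi_Z$ have the same law. Therefore, with probability at least $1/400$, some state $x$ has $\phi_Z(x)<-m_Z(x)$. By (7),
$$\sum_v\pi(v)\,p_v\ge\frac1{400}.\tag{10}$$

**Fifth step: Returning to fixed horizons.** An ordinary episode makes at least $\lfloor T\rfloor$ steps with probability
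$$\gamma^{\lfloor T\rfloor}\ge(1+1/T)^{-T}\ge e^{-1}.$$
Among the episodes defining $p_v$, the number $J$ that last this long is Poisson with mean at least $50k/e$. Hence
$$\Pr(J<k)\le e^k\,\mathbb Ee^{-J}\le\exp\Big(k-\frac{50k}e(1-e^{-1})\Big)\le e^{-10}.$$
Given $J\ge k$, the first $\lfloor T\rfloor$ steps of the first $k$ such episodes are independent walks from $v$. If these walks cover $\mathcal X$, so do the episodes. Thus
$$p_v\le e^{-10}+\Pr{}_v(\tau^{(k)}>T).$$
Together with (10), this gives
$$\sum_v\pi(v)\Pr{}_v(\tau^{(k)}>T)\ge\frac1{400}-e^{-10}\ge\frac1{500}.$$
Finally, $T=10^{-10}M^2/k\ge c_0t_{\rm cov}/k$ by Fact 2.3. This proves the stated inequality, which implies $t^{(k)}_{\rm cov}\ge c_0t_{\rm cov}/(500k)$. ∎

### A.2 Proofs of Section 5

#### A.2.1 Partial Mixing

**Proof of Proposition 5.1.** Write $h=h_v$. We use the logarithmic energy estimate familiar from Moser (1961). For $y,z>0$,
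$$(\log y-\log z)^2\le\frac{(y-z)^2}{yz}=-(y-z)\Big(\frac1y-\frac1z\Big).$$
Together with (2), this gives
$$\mathcal E(\log h)\le-\mathcal E(h,1/h)=\frac1T\langle h-e_v,1/h\rangle\le\frac1T.$$
By (1), $\operatorname{osc}(\log h)\le\sqrt{2t_{\rm hit}/T}$. Since $\pi h=1$, we have $\max h\ge1$, and the first claim follows.

For the second claim, take $T=2t_{\rm hit}/a^2\ge1$ and $\delta=e^{-a}$. Then $h_v\ge\delta$ for every $v$. Let $\ell=\lceil2T(a+3)\rceil$. Since $T\ge1$, we have $\gamma\le e^{-1/(2T)}$, and so $\gamma^\ell\le\delta/8$. Define the truncated kernel and its density by
$$R'=(1-\gamma)\sum_{t\le\ell}\gamma^tP^t,\qquad h'_v(x)=\frac{R'(v,x)}{\pi(x)}.$$
The density $h'_v(x)$ is symmetric in $(v,x)$. It satisfies $0\le h'_v\le h_v$ and $\pi(h_v-h'_v)\le\delta/8$. By Markov's inequality, the set $\{h'_v<\delta/2\}$ has $\pi$-measure at most $1/4$.

For any $v$ and $x$, both $h'_v$ and $h'_x$ are therefore at least $\delta/2$ on a common set of measure at least $1/2$. Hence
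$$\frac{(R')^2(v,x)}{\pi(x)}=\langle h'_v,h'_x\rangle\ge\frac{\delta^2}8.$$
Let $\sigma=\min\{\zeta,\ell\}+\min\{\zeta',\ell\}$, where $\zeta,\zeta'$ are ordinary episode lengths, independent of each other and of the walk. Then $\Pr_v(X_\sigma=x)\ge(R')^2(v,x)$. Finally, $a\ge1$ and $t_{\rm hit}/a\ge1/\sqrt2$ give
$$\sigma\le2\ell\le2\big(16t_{\rm hit}/a+1\big)\le36\,t_{\rm hit}/a.\qquad∎$$

#### A.2.2 Covering

**Proof of Proposition 5.2.** Set
$$T=\max\{1,10^6M^2/N\},\qquad u=NT/10,\qquad\ell=\lceil6T\rceil.$$
Keep the conductances $c$ on $\mathcal X$ and add $\tilde c(x,*)=\pi(x)/T$. This is the reset-vertex construction for stationary starts, as in Rivera et al. (2023). By (4), the excursion process at level $u$ consists of a $\mathrm{Poisson}(N/10)$ number of ordinary episodes with independent stationary starts.

The free field $\phi$ has energy $\mathcal E(f)+\pi(f^2)/T$. So $\pi\phi$ is centered Gaussian with variance $T$, and $\phi-\pi\phi$ has the law of $B\eta$ for some $0\preceq B\preceq I$. Lemma A.1 gives $\mathbb E\max|\phi|\le M+\sqrt T$. Therefore
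$$\epsilon:=\Pr\Big(\max|\phi|>\tfrac14\sqrt{2u}\Big)\le\frac{4(M+\sqrt T)}{\sqrt{NT/5}}\le\frac{8\sqrt5}{1000}<\frac1{20}.$$

By Fact 2.1, with probability at least $1-2\epsilon$,
$$\min_{x\in\mathcal X}\Lambda_u(x)\ge\tfrac9{16}u-\tfrac1{16}u=\tfrac u2.$$
By the same fact, for any fixed $u'\le u/16$, with probability at least $1-\epsilon$,
$$\max_{x\in\mathcal X}\Lambda_{u'}(x)\le\tfrac12\Big(\tfrac14\sqrt{2u}+\sqrt{2u'}\Big)^2\le\tfrac u4.$$

Now consider the tails $(X_\ell,\dots,X_\zeta)$ of the episodes with $\zeta\ge\ell$. By stationarity and the memoryless property of $\zeta$, they form an excursion process at level $u\gamma^\ell\le ue^{-3}\le u/16$. By a union bound, with probability at least $1-3\epsilon$, the total local time at every state exceeds the part contributed by the tails. On this event, every state is visited before step $\ell$ of some episode.

The number of episodes exceeds $N$ with probability at most $1/10$. When it does not, the episodes can be realized as initial segments of the $N$ given walks. These walks therefore cover $\mathcal X$ by time $\ell$ with probability at least $1-\frac3{20}-\frac1{10}=\frac34$. By Fact 2.3, $\ell=O(1+t_{\rm cov}/N)$. ∎

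**Proof of Theorem 5.3.** Let $k_0$ be a sufficiently large universal constant. For $k<k_0$, the bound follows from $\mathbb E\tau^{(k)}\le t_{\rm cov}$. Assume $k\ge k_0$ and set
$$q=\frac{k\,t_{\rm hit}}{t_{\rm cov}},\qquad a=\min\Big\{\sqrt{2t_{\rm hit}},\ \max\{1,\tfrac14\log q\}\Big\},\qquad p=\tfrac18e^{-2a}.$$
Then $a\in[1,\sqrt{2t_{\rm hit}}]$ and $e^{2a}\le\max\{e^2,\sqrt q\}$. Since $q\le k$, we have $kp\ge\sqrt k/60$.

Give each walk an independent copy of the time $\sigma$ from Proposition 5.1. If a walk starts at $v$ and is at $x$ at that time, mark it with probability
$$\frac{p\,\pi(x)}{\Pr_v(X_\sigma=x)}\le1.$$
The walks are marked independently, each with probability $p$. Given the marks, the continuations of the marked walks are independent walks with stationary starts.

Let $N=\lfloor kp/2\rfloor$. For $k_0$ large enough, $N\ge10^6$, and Chebyshev's inequality shows that at least $N$ walks are marked with probability at least $3/4$. By Proposition 5.2, the chain is covered with probability at least $9/16$ by a deterministic integer time
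$$t_*=O\Big(\frac{t_{\rm hit}}a+1+\frac{e^{2a}\,t_{\rm cov}}k\Big).$$
This holds for every starting tuple. Applying the Markov property at multiples of $t_*$ gives $\mathbb E\tau^{(k)}\le2t_*$.

It remains to simplify $t_*$. The definition of $a$ gives
$$\frac{t_{\rm hit}}a+1=O\Big(\sqrt{t_{\rm hit}}+\frac{t_{\rm hit}}{\log(2+q)}\Big).$$
If $q\le e^4$, the last term of $t_*$ is $O(t_{\rm cov}/k)$. Otherwise it is at most $\sqrt q\,t_{\rm cov}/k=t_{\rm hit}/\sqrt q$, which is $O(t_{\rm hit}/\log(2+q))$. ∎

**Proof of Corollary 5.4.** We show that each term in Theorem 5.3 is $O(t_{\rm cov}/\log k)$. This is immediate for the first.

For the second, put $r=t_{\rm hit}/t_{\rm cov}\le1$. If $r\ge k^{-1/2}$, then $\log(2+kr)\ge\frac12\log k$. If $r<k^{-1/2}$, the term is at most $t_{\rm cov}/(\sqrt k\log2)$.

For the third, $\log k\le\sqrt n\le\sqrt{2t_{\rm cov}}$ gives $\sqrt{t_{\rm hit}}\le\sqrt{t_{\rm cov}}\le\sqrt2\,t_{\rm cov}/\log k$. ∎

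### A.3 Technical Lemmas

All operators below are self-adjoint on $(\mathcal H,\mathcal E)$. Both lemmas are standard Gaussian arguments.

**Lemma A.1.** *If $0\preceq B\preceq I$, then $\mathbb E\operatorname{osc}(B\eta)\le M$ and $\mathbb E[\operatorname{osc}(B\eta)^2]\le3M^2$.*

*Proof.* Let $\eta'$ be an independent copy of $\eta$. Then $B\eta+(I-B^2)^{1/2}\eta'$ has the law of $\eta$. Both $\operatorname{osc}$ and its square are convex, so Jensen's inequality in $\eta'$ reduces both claims to $B=I$. The first claim is then the definition of $M$.

For the second, let $\beta^2=\max_{x,y}\operatorname{Var}(\eta(x)-\eta(y))$. The function $\operatorname{osc}$ is $\beta$-Lipschitz on $\mathcal H$, so the Gaussian Poincaré inequality gives $\operatorname{Var}(\operatorname{osc}\eta)\le\beta^2$. Also,
$$M\ge\max_{x,y}\mathbb E|\eta(x)-\eta(y)|\ge\beta/\sqrt2.$$
Hence $\mathbb E[(\operatorname{osc}\eta)^2]\le M^2+\beta^2\le3M^2$. ∎

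**Lemma A.2.** *Let $x^+$ and $x^-$ be the maximizer and minimizer of $\eta$. If $A\succeq0$, then*
$$\mathbb E\big[(A\eta)(x^+)-(A\eta)(x^-)\big]\ge0.$$

*Proof.* By the spectral theorem and linearity, we may assume that $A$ is the orthogonal projection onto a unit vector $g$. Write $\eta=\xi g+\eta^\perp$, where $\xi$ is standard normal and independent of $\eta^\perp$.

Given $\eta^\perp$, the function $F(z)=\operatorname{osc}(zg+\eta^\perp)$ is convex and Lipschitz. Almost surely, $F'(\xi)=g(x^+)-g(x^-)$. The expectation in the statement is therefore $\mathbb E[\xi F'(\xi)]$. By the symmetry of $\xi$, it equals
$$\tfrac12\,\mathbb E\big[\xi\,(F'(\xi)-F'(-\xi))\big],$$
which is nonnegative because $F'$ is nondecreasing. ∎
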